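\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bfone}{\mathbf{1}}

\title{Finite-time output masks with minimal disclosure\\ for convergent nonlinear multiagent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An output mask is a local, time-varying map that an agent applies to its state before the state enters a distributed computation. We determine what such masks can hide in any locally Lipschitz continuous-time system whose solutions converge to one point, or to one point on each level set of its linear conservation laws. To every passive eavesdropper, whether an agent or a coalition, corresponds a subspace computed from the vector field. Two initial conditions with the same limit whose difference lies outside this subspace can be told apart under every mask that preserves the limit. Along the subspace, independent random masks with a public law give $(\epsilon,\delta)$-differential privacy, for any prescribed $\epsilon,\delta>0$ and adjacency radius, against all eavesdroppers at once. These masks become the identity in finite time and preserve the limit exactly. This corrects a theorem of Altafini and removes its global Lipschitz and exponential stability hypotheses. For multistable systems the same masks preserve the attractor outside a layer around the basin boundaries. Lower bounds on the masking time (under observability) and on the width of the layer (under separation and transversality conditions) have the same order as the upper bounds in the privacy parameters, for small $\epsilon,\delta$ and thin layers.
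\end{abstract}

\section{Introduction}

Agents that compute something together have to exchange signals, and these signals carry information about their initial states. One way to limit the disclosure is differential privacy \cite{DworkRoth}. For average consensus it is obtained by adding noise to the messages \cite{Huang,Nozari}, and against an adversary who reads every message it is incompatible with convergence to the exact average \cite{Nozari}. For nonlinear discrete-time systems, output noise can be calibrated through incremental stability or incremental boundedness \cite{KawanoCao,Liu}. Adjacency restricted to an affine subspace is studied, for linear queries, in \cite{Ren}.

A second approach keeps the computation exact and relies on the signals that the adversary does not receive \cite{Manitara,MoMurray,Rezazadeh}. Mo and Murray \cite{MoMurray} give a discrete-time linear consensus scheme that discloses no more than exact averaging requires in their model. Rezazadeh and Kia \cite{Rezazadeh} characterize when one agent can recover the initial state of another in continuous-time Laplacian consensus with additive perturbations. The conditions on the graph can be weakened by perturbing each edge separately \cite{Gupta,XiongLi} or by decomposing the states \cite{Wang}. Recent work treats dynamic averaging \cite{Maithripala} and particular nonlinear aggregates such as the maximum and the median \cite{Yu}.

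The closest work to ours is the dynamical privacy framework of Altafini \cite{Altafini}, which addresses a general vector field. There $\dot x=f(x)$ is replaced by $\dot x=f(y)$, where each $y_i$ is a secret time-varying function of $x_i$. Theorem~1 of \cite{Altafini} asserts that affine masks preserve convergence and make the initial states indiscernible if $f$ is globally Lipschitz, the origin is globally exponentially stable, and no closed in-neighborhood contains another. Indiscernibility is argued there by ruling out specific reconstruction methods of a single agent. We show that, as stated, both conclusions can fail. Finite-time masks, the link with differential privacy and multistable systems are left open in \cite{Altafini}.

Our aim is to replace that theorem by one that holds for every locally Lipschitz system with a globally attractive equilibrium, against every passive coalition and every estimator. The answer is linear even though the system is not. Let $W_U$ be the span of the changes in the vector field that can be caused by the signals $U$ that the eavesdropper misses. The initial condition modulo $W_U$ is always disclosed. We construct masks under which everything else is $(\epsilon,\delta)$-differentially private, for any $\epsilon,\delta>0$. The agents draw their masks independently from public laws, which are designed from the vector field and refer to a common clock. The result extends to consensus systems, whose limit depends on linear conserved quantities. If each agent may use a second mask that it does not transmit, and each $f_i$ depends on $x_i$, then in the globally attractive case the condition on the graph disappears too.

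Technically, two obstacles have to be overcome. Without a global Lipschitz bound, even small decaying disturbances can destabilize an exponentially stable system \cite{TeelHespanha}. Our masks therefore saturate, and they release the saturation slowly enough for the state to stay bounded. Moreover, the effect of random amplitudes on a nonlinear system is hard to control. We randomize switching times instead, because the displacement of the state is linear in them, as for needle variations in optimal control. A mask must still be strictly increasing in the state, and we hide this residual dependence with a small integrated Brownian motion. Running a random phase before the nominal algorithm is a familiar device in linear consensus \cite{Manitara,Gupta,XiongLi}.

We also bound the cost of privacy from below. If the unmasked system is observable by the eavesdropper, a width of the hidden couplings determines the shortest masking time up to a factor depending only on the network, for $\epsilon\le1$ and $\delta\le1/4$. For multistable systems our masks preserve the attractor outside a layer around the basin boundaries. When the observed signals separate the network and a transversality condition holds, such a layer is unavoidable, even if privacy is requested only between initial conditions with the same limit.

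Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} contains the main theorem and the bound on the masking time. Consensus and multistable systems are treated in Sections~\ref{sec:consensus} and~\ref{sec:multi}. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_i$, and scalar functions act on vectors componentwise. $\TV(X,X')$ is the total variation distance between the laws of $X$ and $X'$. Throughout, $\epsilon>0$ and $0<\delta<1$. We call $X$ and $X'$ \emph{$(\epsilon,\delta)$-close} if for every Borel set $G$
\[
\Prob(X\in G)\le e^\epsilon\,\Prob(X'\in G)+\delta ,
\]
and the same holds with $X$ and $X'$ exchanged \cite{DworkRoth}. Applying one Borel map to both variables preserves closeness and does not increase $\TV$. Our bounds depend on $(\epsilon,\delta)$ through
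\begin{equation}\label{eq:ell}
\ell=\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{\delta}\Big)>1 .
\end{equation}
If $\epsilon\le1$ and $\delta\le1/4$, then $\ell\ge2$.

We use Pinsker's inequality, by which $\TV^2$ is at most half the relative entropy, and the following consequence of Girsanov's theorem (see \cite{Lehec}). If $\mathsf B$ is a standard Brownian motion and $\mathsf D$ is an adapted, absolutely continuous process starting at $0$, then the relative entropy of the law of $\mathsf B+\mathsf D$ with respect to Wiener measure is at most $\frac12\Ex\int\|\dot{\mathsf D}\|^2dt$.

\section{Problem formulation}\label{sec:problem}

The unmasked system is
\begin{equation}\label{eq:model}
\dot x=f(x),\qquad x(0)=x_o\in\R^n,
\end{equation}
where $f_i$ is a function of $x_i$ and of the states of the in-neighbors $j\in\mathcal N_i$. We always assume that $f$ is locally Lipschitz and that all solutions exist on $[0,\infty)$.

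\subsection{Output masks}

The agents produce $N$ scalar signals, and signal $k$ is produced by agent $\iota(k)$. Define the matrix $E$ by $(Ex)_k=x_{\iota(k)}$. Let $F:\R^N\to\R^n$ be locally Lipschitz and nonconstant, with $F(Ex)=f(x)$. The \emph{masked system} is
\begin{equation}\label{eq:masked}
\dot x=F(y),\qquad y_k=h_k(t,x_{\iota(k)},\pi_{\iota(k)}),\quad k=1,\dots,N,
\end{equation}
where $\pi_i$ is a parameter private to agent $i$ and $h_k$ is $C^1$ in its first two arguments. Agent $i$ \emph{uses} signal $k$ if $F_i$ depends on $y_k$.

The model of \cite{Altafini} is the \emph{broadcast case} $N=n$, $E=I$, $F=f$. It is our main case. Several signals per agent are needed only in Section~\ref{sec:two} and in part of Section~\ref{sec:consensus}.

\begin{definition}\label{def:mask}
The map $h$ is a \emph{privacy mask} if, for all $k$, $h_k(0,s,\pi_{\iota(k)})\ne s$ for every $s\in\R$, and $h_k(t,s,\pi_{\iota(k)})$ is strictly increasing in $s$ for every $t$. A mask has \emph{horizon} $T$ if $h_k(t,s,\pi_{\iota(k)})=s$ for all $k$, $s$ and $t\ge T$.
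\end{definition}

With the locality built into \eqref{eq:masked}, these are properties P1, P2 and P4 of \cite{Altafini}. The remaining property P3, that no point has all its small neighborhoods preserved at $t=0$, follows from P2.

In a \emph{random mask} the $\pi_i$ are independent random elements of Polish spaces $\Pi_i$, and the $h_k$ are jointly Borel. A \emph{realization} is any point of $\Pi_1\times\dots\times\Pi_n$. We require that the solution of \eqref{eq:masked} exist on $[0,\infty)$ for every realization. The maps $F$ and $h$ and the laws of the $\pi_i$ are public.

\subsection{Eavesdroppers and unavoidable disclosure}

An eavesdropper is described by the set $U\subseteq\{1,\dots,N\}$ of signals hidden from it. Let $S$ be the complement of $U$, and let $\mathcal C(U)$ be the set of agents that neither produce nor use a signal in $U$. The \emph{view} of the eavesdropper is
\[
\Big(\,(y_S(t))_{t\ge0},\ (x_{o,j},\pi_j)_{j\in\mathcal C(U)}\Big).
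\]
This covers any coalition of curious agents that follow the protocol, together with any wiretaps: take for $S$ the signals that its members produce, use or tap. For a single agent $j$ in the broadcast case, $S=\mathcal N_j\cup\{j\}$. Put
\[
D_U=\{F(a)-F(b):\ a,b\in\R^N,\ a_S=b_S\},\qquad W_U=\spn D_U .
\]
Changing one coordinate at a time writes each element of $D_U$ as a sum of one element from each $D_{\{k\}}$, $k\in U$. Hence $W_U=\sum_{k\in U}W_{\{k\}}$.

The next proposition is a vector form of the integration attack considered in \cite{Altafini,Rezazadeh}.

\begin{proposition}\label{prop:leak}
Let $P$ be the orthogonal projection onto $W_U^\perp$. For any mask, if a solution of \eqref{eq:masked} converges to $x^*$, then
\begin{equation}\label{eq:leak}
Px_o=Px^*-\int_0^\infty PF(y_S(t),0)\,dt ,
\end{equation}
where the hidden signals have been replaced by $0$. In particular, two solutions with the same limit and with $x_o'-x_o\notin W_U$ never have the same $y_S$, whatever their masks.
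\end{proposition}

\subsection{Dynamically private systems}

By Proposition~\ref{prop:leak}, among initial conditions with the same limit only differences in $W_U$ can be hidden. We ask that all of them be hidden.

\begin{definition}\label{def:private}
A random mask is \emph{$(r,\epsilon,\delta)$-private against $U$} on a set $X\subseteq\R^n$ if the views from $x_o$ and $x_o'$ are $(\epsilon,\delta)$-close whenever
\[
x_o,x_o'\in X,\qquad x_o'-x_o\in W_U,\qquad \|x_o'-x_o\|\le r .
\]
When $X$ is not mentioned, $X=\R^n$.
\end{definition}

The cost of privacy is expressed through
\[
\omega_U=\inf_{\nu\in W_U,\ \|\nu\|=1}\ \sup_{d\in D_U}\nu^Td,\qquad m=\sum_{k=1}^N\dim W_{\{k\}},
\]
with $\omega_U=\infty$ if $W_U=\{0\}$. The \emph{width} $\omega_U$ is positive, because $D_U$ is symmetric and spans $W_U$. It is infinite for linear $F$ and can be finite for saturated couplings. The integer $m\ge1$ is at most the number of pairs formed by an agent and a signal that it uses.

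\section{Dynamical privacy in globally attractive systems}\label{sec:main}

We first show why Theorem~1 of \cite{Altafini} needs a correction.

\begin{example}\label{ex:counter}
Consider, in the broadcast case,
\[
f(x)=(-x_1-x_3,\ \ x_1,\ \ x_2-x_3)^T .
\]
The graph is a directed triangle, so no closed in-neighborhood contains another, and each $f_i$ depends on its in-neighbor. For $C=\operatorname{diag}(c_1,c_2,c_3)$ with $c_i>0$, the system $\dot x=f(Cx)$ has characteristic polynomial
\[
s^3+(c_1+c_3)s^2+c_1c_3s+c_1c_2c_3 ,
\]
which is Hurwitz exactly when $c_2<c_1+c_3$. Taking $C=I$ shows that all hypotheses of \cite[Theorem~1]{Altafini} hold. That theorem uses $y_i=c_i(x_i+\gamma_ie^{-\delta_it})$ with arbitrary $c_i>1$. For $C=\operatorname{diag}(2,5,2)$ the masked system has unbounded solutions. Moreover, under any mask for which $x(t)\to0$, agent $1$ obtains $x_{o,2}=-\int_0^\infty y_1\,dt$ from its own output.
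\end{example}

Our convergence hypothesis involves no rate and no growth condition.

\begin{assumption}\label{ass:conv}
Every solution of \eqref{eq:model} converges, and its limit $x^*(x_o)$ does not change when a vector of $\spn F(\R^N)$ is added to $x_o$.
\end{assumption}

It holds whenever \eqref{eq:model} has a globally attractive equilibrium. In the broadcast case it says that the limit depends on $x_o$ only through the linear conserved quantities of \eqref{eq:model}.

\begin{theorem}\label{thm:main}
Let $\mathcal U$ be a nonempty family of hidden sets, possibly all of them, and let $0<\omega<\min_{U\in\mathcal U}\omega_U$. There is $K>0$, depending only on $F$, $\mathcal U$ and $\omega$, with the following property. For all $r,\epsilon,\lambda>0$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:T}
T>\frac{2m^2\,r\,\ell}{\omega},
\end{equation}
there is a random mask, with law independent of $x_o$, such that:
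\begin{enumerate}
\item Every realization is a privacy mask with horizon $T$. For every $x_o$ it gives $|y_k(0)-x_{o,\iota(k)}|>\lambda$ for all $k$, and \eqref{eq:masked} has a unique solution on $[0,\infty)$, with $\|x(t)-x_o\|\le KT$ for $t\le T$.
\item The mask is $(r,\epsilon,\delta)$-private against every $U\in\mathcal U$.
\item Under Assumption~\ref{ass:conv}, $x(t)\to x^*(x_o)$ and $y(t)\to Ex^*(x_o)$ for every $x_o$ and every realization.
\end{enumerate}
\end{theorem}

The mask is written explicitly in \eqref{eq:mask}. It starts as a random translation. It then keeps the outputs near a public sequence of values, between which the agents switch at privately chosen times. Finally it turns into the identity.

\begin{remark}
The rate of convergence is inherited. If the solutions of \eqref{eq:model} obey $\|x(t)-x^*\|\le\beta(\|x_o-x^*\|,t)$ with $\beta$ of class $\mathcal{KL}$, then the masked solutions obey $\|x(t)-x^*\|\le\beta(\|x_o-x^*\|+KT,\,t-T)$ for $t\ge T$.
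\end{remark}

Proposition~\ref{prop:leak} and Theorem~\ref{thm:main} decide which individual initial states can be protected.

\begin{corollary}\label{cor:individual}
Let \eqref{eq:model} have a globally attractive equilibrium, and fix $U$ and an agent $i$.
\begin{enumerate}
\item If $i$ uses no signal in $U$, then $y_S$ determines $x_{o,i}$ under every mask that preserves the limit.
\item Otherwise, let $\Delta>0$ and take the mask of Theorem~\ref{thm:main} with $U\in\mathcal U$ and $r$ large enough. For every $x_o$ there is an $x_o'$ such that, at one of these two points, any given estimator of the initial state of agent $i$ errs by at least $\Delta$ with probability at least $(1-\delta)/(1+e^\epsilon)$.
\end{enumerate}
\end{corollary}

In the broadcast case, suppose that each $f_i$ depends on $x_i$ as well as on all its in-neighbors. Then the neighborhood condition of \cite{Altafini} is necessary and sufficient for every agent to be protectable from every other single agent.

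The horizon \eqref{eq:T} cannot be shortened much. Call \eqref{eq:model} \emph{observable from $S$} if two of its solutions coincide whenever they have the same $(Ex(t))_S$ for all $t\ge0$.

\begin{theorem}\label{thm:time}
Let \eqref{eq:model} be observable from $S$, and let $\omega_U<\infty$. If a random mask is $(r,\epsilon,\delta)$-private against $U$ and all its realizations have horizon $T$, then
\[
T\ge\frac{r(\ell-1)}{\omega_U}.
\]
\end{theorem}

Under these hypotheses, for $\epsilon\le1$ and $\delta\le1/4$, the infimum of the possible horizons against $U$ lies between $\frac12\,r\ell/\omega_U$ and $2m^2\,r\ell/\omega_U$. Since $\ell\to\infty$ as $\delta\to0$, Theorem~\ref{thm:main} has no general analogue with $\delta=0$ and a finite horizon.

\begin{example}
Consider the directed ring $\dot x_i=-x_i+\alpha\tanh x_{i-1}$, with $n\ge3$ and $0<\alpha<1$, in the broadcast case. The origin is globally attractive. For agent $1$ we have $U=\{2,\dots,n-1\}$. Since $W_{\{k\}}=\spn\{e_k,e_{k+1}\}$, we get $W_U=\{v:v_1=0\}$, so the whole vector of the other initial states can be hidden. For the linearized ring $\dim W_U=n-2$, and one linear combination of those states is always disclosed. Here the nonlinearity helps privacy, but its saturation costs time. The ring is observable from $x_1$, $\omega_U=2\alpha$ and $m=2n$. The infimum of the horizons therefore lies between $r(\ell-1)/(2\alpha)$ and $4n^2r\ell/\alpha$.
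\end{example}

\subsection{Application to graphs with covering neighborhoods}\label{sec:two}

By Corollary~\ref{cor:individual}, no broadcast mask protects an agent whose closed in-neighborhood is observed. A small change of architecture, similar in spirit to state decomposition \cite{Wang}, removes this obstruction. Let agent $i$ transmit one masked output $y_i$ and keep a second one, $\tilde y_i$, for its own use:
\begin{equation}\label{eq:two}
\dot x_i=f_i(\tilde y_i,\ y_j,\ j\in\mathcal N_i).
\end{equation}

\begin{corollary}\label{cor:two}
Let \eqref{eq:model} have a globally attractive equilibrium $x^*$, on any graph, and let each $f_i$ depend on $x_i$. For all $r,\epsilon,\delta$ there is a random privacy mask for \eqref{eq:two}, with finite horizon, under which all solutions converge to $x^*$ and the following holds. For every coalition $H$, even one that taps all transmitted signals, the views from $x_o$ and $x_o'$ are $(\epsilon,\delta)$-close whenever these vectors agree on $H$ and $\|x_o'-x_o\|\le r$.
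\end{corollary}

\section{Dynamically private average consensus}\label{sec:consensus}

For $f(x)=-Lx$ with $L$ an irreducible weight-balanced Laplacian, all solutions converge to the average \cite{OlfatiSaber}, and $\bfone^Tf=0$. Theorem~\ref{thm:main} thus applies in the broadcast case, with $W_U=\spn\{Le_k:k\in U\}$ and with any horizon $T>0$.

Nonlinear protocols are covered as well. On a connected undirected graph with $n\ge2$, consider
\begin{equation}\label{eq:cons}
\dot x_i=\sum_{j\in\mathcal N_i}\phi_{ij}(x_j-x_i),
\end{equation}
where $\phi_{ij}=\phi_{ji}$ is odd and locally Lipschitz, and $s\phi_{ij}(s)>0$ for $s\ne0$. Besides the broadcast case, consider the \emph{edge case}, in which $i$ sends a separate signal $y_{ij}$ to each neighbor $j$ and $F_i(y)=\sum_{j\in\mathcal N_i}\phi_{ij}(y_{ji}-y_{ij})$.

\begin{corollary}\label{cor:cons}
In both cases, the masks of Theorem~\ref{thm:main} make all states converge to $\bfone^Tx_o/n$. In the edge case, for a coalition $H$ without wiretaps, $W_U$ consists of the vectors that vanish on $H$ and sum to zero on each connected component of the graph with $H$ removed.
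\end{corollary}

In the edge case, a coalition that does not disconnect the graph therefore learns, in the sense of Definition~\ref{def:private}, only the sum of the other initial states. This is the vertex-cut condition known for averaging \cite{Gupta}, obtained here with output masks alone for every protocol \eqref{eq:cons}.

\section{Privacy for multistable systems}\label{sec:multi}

We now drop Assumption~\ref{ass:conv}. A mask may then move the state into another basin of attraction, as pointed out in \cite{Altafini}. Let $x^*$ be an equilibrium of \eqref{eq:model} with basin $\mathcal B$, and let $X_R$ be the set of points at distance greater than $R$ from $\partial\mathcal B$. A random mask has \emph{margin} $R\ge0$ for $x^*$ if, for every $x_o\in X_R$ and every realization, the masked solution converges to $x^*$ exactly when $x_o\in\mathcal B$.

The lower bound below requires the following condition on $U$ and $\mathcal B$.

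\begin{assumption}\label{ass:split}
{\rm(Separation)} The agents can be partitioned into $V_1,V_2$, and $U$ into $U_1,U_2$, so that the signals in $U_j$ are produced and used only by agents in $V_j$.

{\rm(Transversality)} Near some point $p$ we have $\mathcal B=\{\varphi<0\}$, where $\varphi$ is $C^1$, $\varphi(p)=0$, and $\nabla\varphi(p)$ is orthogonal neither to $W_{U_1}$ nor to $W_{U_2}$.
\end{assumption}

\begin{theorem}\label{thm:multi}
\begin{enumerate}
\item There is $K_1>0$, depending only on $F$, such that for all $r,\epsilon,\delta$ some random privacy mask is $(r,\epsilon,\delta)$-private against every $U$ and has margin $K_1r\ell$ for every equilibrium.
\item Under Assumption~\ref{ass:split} there are $K_2,R_0>0$, independent of $r,\epsilon,\delta$, with the following property. If a random mask, with or without a finite horizon, has margin $R<R_0$ for $x^*$ and is $(r,\epsilon,\delta)$-private against $U$ on $\mathcal B\cap X_R$, then
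\[
R\ge K_2\,r(\ell-1).
\]
In particular, margin $0$ is impossible.
\end{enumerate}
\end{enumerate}
\end{theorem}

The second part compares only initial conditions with the same limit. The obstruction is thus not that the limit reveals the basin. It comes from the independence of the agents' choices.

\begin{example}
Consider $\dot x=-x+\alpha A\tanh(x)$ in the broadcast case, where $A$ is the adjacency matrix of a connected undirected graph. Let its two largest eigenvalues satisfy $\alpha\mu_2<1<\alpha\mu_1$. Solutions in the open positive orthant converge to a positive equilibrium $x^+$ \cite{Smith}, and by symmetry those in the open negative orthant converge to $-x^+$. The origin is a hyperbolic saddle. Its stable manifold is normal to the positive Perron vector, and the two branches of its unstable manifold enter these two orthants. Near $p=0$ the basin of $x^+$ is therefore one side of the stable manifold. Since $e_k\in W_{\{k\}}$, transversality holds whenever $U_1$ and $U_2$ are nonempty. Assumption~\ref{ass:split} holds, for instance, for a single curious agent whose removal leaves two components that each contain a node not adjacent to it.
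\end{example}

\section{Conclusions}

For locally Lipschitz systems satisfying Assumption~\ref{ass:conv}, and among initial conditions with the same limit, output masks can hide exactly the differences in $W_U$. They can do so in finite time and without any error in the limit.

The construction has its limits. It needs a public schedule designed from $F$, a common clock and ideal continuous-time signals. Each agent's secret includes a random function, which takes the place of the secret functional form in \cite{Altafini}. The masks saturate during the transient and do not approach the identity monotonically. We have not treated the Friedkin--Johnsen and pinned synchronization models of \cite{Altafini}, and the correct dependence of the masking time on the size of the network remains open.

\appendix
\section{Appendix}

\subsection{Auxiliary Lemmas}

The first lemma uses a basis of maximal determinant, also known as a barycentric spanner \cite{Awerbuch}.

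\begin{lemma}\label{lem:basis}
Let $\mathcal U$ and $\omega$ be as in Theorem~\ref{thm:main}. There are points $a_l,b_l\in\R^N$, $l=1,\dots,m$, with $a_l$ and $b_l$ differing in a single coordinate $k(l)$, such that the vectors $d_l=F(a_l)-F(b_l)$ satisfy:
\begin{enumerate}
\item for each $k$, the $d_l$ with $k(l)=k$ form a basis of $W_{\{k\}}$;
\item for $U\in\mathcal U$, each $v\in W_U$ can be written as $\sum_{l:\,k(l)\in U}c_ld_l$ with $|c_l|\le\|v\|/\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U\in\mathcal U$ with $W_U\ne\{0\}$. The open sets $\{\nu:\nu^Td>\omega\}$, $d\in D_U$, cover the unit sphere of $W_U$, and so do finitely many of them. The convex hull of the corresponding finite set $D_U'\subseteq D_U$ has support function greater than $\omega$ on that sphere. Hence it contains the ball of radius $\omega$ in $W_U$.

Write each element of each $D_U'$ as a sum of one element from each $D_{\{k\}}$, $k\in U$. Let $G_k\subseteq D_{\{k\}}$ be a finite set that contains all the resulting $k$-th summands and spans $W_{\{k\}}$. Choose in $G_k$ a basis of $W_{\{k\}}$ whose determinant has maximal absolute value. By Cramer's rule, every element of $G_k$ has coordinates in $[-1,1]$ in this basis. Every element of $D_U'$ thus has a representation with coefficients in $[-1,1]$, and so does every convex combination. Scaling gives the claim.
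\end{proof}

The second lemma is the truncated Laplace mechanism of \cite{Geng}, applied in each coordinate.

\begin{lemma}\label{lem:laplace}
Let $\bar c>0$ and $\Lambda=m\bar c\ell$. Let $\tau$ have at most $m$ independent coordinates, each with density proportional to $\exp(-\epsilon|s|/(m\bar c))$ on $[-\Lambda,\Lambda]$. If $\|c\|_\infty\le\bar c$, then $\tau$ and $\tau+c$ are $(\epsilon,\delta)$-close.
\end{lemma}

\begin{proof}
The joint density satisfies $p(s)\le e^\epsilon p(s-c)$ whenever $s-c$ lies in its support. Since $\Lambda\ge\bar c$, the probability that a given coordinate of $\tau-c$ is outside $[-\Lambda,\Lambda]$ is at most
\[
\frac{e^{\epsilon/m}-1}{2(e^{\epsilon\ell}-1)}=\frac\delta2\cdot\frac{e^{\epsilon/m}-1}{e^\epsilon-1}\le\frac{\delta}{2m},
\]
by \eqref{eq:ell} and convexity. A union bound gives, for every Borel set $G$,
\begin{equation}\label{eq:laplace}
\Prob(\tau\in G)\le e^\epsilon\,\Prob(\tau+c\in G)+\delta/2 .
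\end{equation}
Replacing $c$ by $-c$ and translating $G$ gives the inequality in the other direction.
\end{proof}

We will use the stronger form \eqref{eq:laplace}, which has $\delta/2$ in place of $\delta$.

\begin{lemma}\label{lem:near}
Let $\tau$ have a continuous density $p$ on the box $[-\Lambda,\Lambda]^q$. Let $\varpi(a)$ be the supremum of $\TV(\tau+\eta(\tau),\tau)$ over all $a$-Lipschitz maps $\eta$ from the box to $\R^q$ with $\eta(0)=0$. Then $\varpi(a)\to0$ as $a\to0$.
\end{lemma}

\begin{proof}
Extend $p$ by zero. For $a<1$ the map $\Phi=\mathrm{id}+\eta$ is injective and Lipschitz, and $|\det D\Phi|\ge(1-a)^q$ almost everywhere. By the change of variables formula, for every Borel set $G$,
\[
\Prob(\tau\in G)\ge(1-a)^q\int_{\Phi^{-1}(G)}p(\Phi(s))\,ds .
\]
Hence
\[
\TV(\Phi(\tau),\tau)\le\int_{[-\Lambda,\Lambda]^q}\big(p(s)-(1-a)^qp(\Phi(s))\big)_+\,ds .
\]
Along any sequence of maps with $a\to0$ we have $\Phi(s)\to s$. The integrand then tends to zero in the interior of the box and is bounded by $p$, so the integral tends to zero.
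\end{proof}

On an interval $I=[t_0,t_3]$ define the process
\begin{equation}\label{eq:w}
w(t)=w^0+(t-t_0)w^1+\int_{t_0}^t\mathsf B(s)\,ds ,
\end{equation}
where $w^0,w^1$ are standard Gaussian vectors in $\R^n$, $\mathsf B$ is a standard Brownian motion in $\R^n$ with $\mathsf B(t_0)=0$, and the three are independent. The coordinates of $w$ are independent and have $C^1$ paths.

\begin{lemma}\label{lem:girsanov}
Let $z$ be a process on $I$, adapted to the filtration generated by $w^0$, $w^1$ and $\mathsf B$. Suppose that its paths are $C^1$, that $\dot z$ is absolutely continuous, and that $z(t_0)$ and $\dot z(t_0)$ are deterministic. Then
\[
4\,\TV(w+z,w)^2\le\|z(t_0)\|^2+\|\dot z(t_0)\|^2+\Ex\int_I\|\ddot z\|^2dt .
\]
\end{lemma}

\begin{proof}
Identify a $C^1$ path $u$ with the triple $(u(t_0),\dot u(t_0),\dot u-\dot u(t_0))$. For $u=w+z$, the first two entries are deterministic translates of $w^0$ and $w^1$. They contribute $\frac12(\|z(t_0)\|^2+\|\dot z(t_0)\|^2)$ to the relative entropy with respect to the law of $w$. Conditioning on them is the same as conditioning on $(w^0,w^1)$. The third entry is then $\mathsf B$ plus the adapted process $\dot z-\dot z(t_0)$. The claim follows from the chain rule for relative entropy and the two inequalities recalled in Section~\ref{sec:prelim}.
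\end{proof}

The last lemma is the standard group privacy argument \cite{DworkRoth}.

\begin{lemma}\label{lem:chain}
Let a random mask be $(r,\epsilon,\delta)$-private against $U$ on the segment joining $x_o$ and $x_o'$, where $x_o'-x_o\in W_U$. If no function $y_S$ can be produced both from $x_o$ and from $x_o'$, then $\|x_o'-x_o\|\ge r(\ell-1)$.
\end{lemma}

\begin{proof}
The two sets of attainable functions $y_S$ are Borel images of Polish spaces, hence analytic. They are disjoint, so by Lusin's separation theorem some Borel set $G$ contains the first and misses the second. The event $y_S\in G$ has probability $1$ from $x_o$ and $0$ from $x_o'$. Divide the segment into $J=\lceil\|x_o'-x_o\|/r\rceil$ equal steps and apply closeness at each step. This gives
\[
1\le\delta\sum_{j=0}^{J-1}e^{j\epsilon}=\delta\,\frac{e^{J\epsilon}-1}{e^\epsilon-1},
\]
that is, $J\ge\ell$. Finally, $\|x_o'-x_o\|/r\ge J-1$.
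\end{proof}

\subsection{Proof of Proposition~\ref{prop:leak}}

Since $F(y)-F(y_S,0)\in W_U$, we have $P\dot x=PF(y_S,0)$. Integration gives \eqref{eq:leak}. Two solutions with the same limit and the same $y_S$ therefore satisfy $Px_o=Px_o'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $a_l,b_l,d_l$ from Lemma~\ref{lem:basis}. Put
\[
B=1+\max_l\max\{\|a_l\|_\infty,\|b_l\|_\infty\},\qquad M(\rho)=\max_{\|y\|_\infty\le\rho}\|F(y)\|,\qquad K=M(B)+2 .
\]

\paragraph{Step 1: the schedule.}
Let $\bar c=r/\omega$ and $\Lambda=m\bar c\ell$. By \eqref{eq:T}, $2m\Lambda<T$. We can therefore choose $\theta>0$, times $0<t_0<t_1<t_2<t_3<T$, and disjoint intervals
\[
I_l=[s_l-\Lambda-\theta,\ s_l+\Lambda+\theta]\subset(t_1,t_2),\qquad l=1,\dots,m.
\]
Set $I=[t_0,t_3]$. Let $\zeta_l$ be a smooth path in the segment joining $a_l$ and $b_l$, equal to $a_l$ on $(-\infty,-\theta/2]$ and to $b_l$ on $[\theta/2,\infty)$. For $\tau\in[-\Lambda,\Lambda]^m$ define
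\[
\xi(t,\tau)=\zeta_l(t-s_l-\tau_l),\qquad t\in I_l .
\]
Near the ends of $I_l$ this equals $a_l$ or $b_l$, whatever $\tau$ is. We extend $\xi$ smoothly to all $t$, in a way that does not depend on $\tau$, with $\|\xi\|_\infty\le B-1$. The coordinate $\xi_k$ depends only on those $\tau_l$ with $k(l)=k$.

\paragraph{Step 2: the mask.}
Fix a smooth $\psi:\R\to(-1,1)$ with $\psi(s)=s$ for $|s|\le1/2$, with $0<\psi'\le1$, and with $\psi''$ bounded. Choose a strictly decreasing sequence $\vartheta_j\to0$, $j\ge1$, such that $\vartheta_1<\min\{t_0,T-t_3\}$ and $\vartheta_jM(j+1)\le2^{-j}T$. Let $Q:(0,\infty)\to[1,\infty)$ be smooth and nonincreasing, with $Q(\vartheta_j)=j$. Then
\begin{equation}\label{eq:slow}
\int_0^{\vartheta_1}M(Q(t))\,dt\le\sum_{j\ge1}\vartheta_jM(j+1)\le T .
\end{equation}
Define $g(t,s)=Q(t)\psi(s/Q(t))$ for $t>0$, and $g(t,s)=s$ for $t\le0$. Since $Q(t)\to\infty$ as $t\downarrow0$, we have $g(t,s)=s$ near every point with $t=0$. Thus $g$ is smooth on $\R^2$. Also $\partial g/\partial s>0$, and $g(t,s)=\psi(s)$ for $t\ge\vartheta_1$.

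Let $\chi_0,\chi_2$ be smooth functions with values in $[0,1]$, such that $\chi_0=1$ on $[0,t_0]$, $\chi_0=0$ on $[t_1,\infty)$, $\chi_2=0$ on $[0,t_2]$ and $\chi_2=1$ on $[t_3,\infty)$. Put $\chi_1=1-\chi_0-\chi_2$, which is nonnegative and vanishes outside $I$.

The public constants $\sigma,\kappa\in(0,1]$ and $\Gamma>0$ will be fixed in Step~6. The following variables are drawn independently:
\begin{itemize}
\item $\gamma_i$, uniform on $[\lambda+1,\lambda+1+\Gamma]$, by agent $i$;
\item $w_i\in C^1(I)$, the $i$-th coordinate of \eqref{eq:w}, by agent $i$;
\item $\tau_l$, with the density of Lemma~\ref{lem:laplace}, by agent $\iota(k(l))$.
\end{itemize}
The parameter $\pi_i$ consists of the variables drawn by agent $i$. With $i=\iota(k)$, the mask is
\begin{equation}\label{eq:mask}
\begin{split}
h_k(t,s,\pi_i)={}&\chi_0(t)\,g(t,s+\gamma_i)+\chi_2(t)\,g(T-t,s)\\
&+\chi_1(t)\Big[\xi_k(t,\tau)+\sigma\psi\big(w_i(t)+\kappa\psi(s)\big)\Big].
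\end{split}
\end{equation}

\paragraph{Step 3: proof of statements 1 and 3.}
The map \eqref{eq:mask} is $C^1$ in $(t,s)$ and involves only $\pi_i$. At each time it is a convex combination of strictly increasing functions of $s$. It equals $s+\gamma_i$ at $t=0$, with $\gamma_i>\lambda$, and it equals $s$ for $t\ge T$. So it is a privacy mask with horizon $T$.

The right-hand side of \eqref{eq:masked} is continuous and locally Lipschitz in $x$, so there is a unique maximal solution. As long as it exists, $\|y(t)\|_\infty$ is at most $Q(t)$ on $(0,\vartheta_1)$, at most $B$ on $[\vartheta_1,T-\vartheta_1]$, and at most $Q(T-t)$ on $(T-\vartheta_1,T)$. By \eqref{eq:slow}, $\|x(t)-x_o\|\le M(B)T+2T=KT$. The solution therefore reaches time $T$, and from then on it solves \eqref{eq:model}. This proves statement~1.

Since $x(T)-x_o=\int_0^TF(y)\,dt$ lies in $\spn F(\R^N)$, Assumption~\ref{ass:conv} gives $x(t)\to x^*(x(T))=x^*(x_o)$. As $y=Ex$ for $t\ge T$, statement~3 follows.

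\paragraph{Step 4: the effect of the hidden switching times.}
Fix $U\in\mathcal U$ and let $\mathcal L=\{l:k(l)\in U\}$. From now on, $C$ denotes constants that do not depend on $x_o$, on the realization, or on $\sigma,\kappa,\Gamma$. For $u\in C^1(I;\R^n)$ define
\[
Z_l(\tau_l,u)=\int_{I_l}F\big(\zeta_l(t-s_l-\tau_l)+\sigma E\psi(u(t))\big)\,dt .
\]
Changing $\tau_l$ changes only coordinate $k(l)$ of the argument of $F$. Hence $Z_l(\tau_l,u)-Z_l(0,u)\in W_{\{k(l)\}}$. With $\sigma$ replaced by $0$ this difference equals $\tau_ld_l$, because the path spends an extra time $\tau_l$ at $a_l$ instead of $b_l$. Substituting $s=t-s_l-\tau_l$, we obtain
\[
Z_l(\tau_l,u)-Z_l(0,u)=\tau_ld_l+Y_l(\tau_l,u)-Y_l(0,u),
\]
where
\[
Y_l(\tau_l,u)=\int_{-\Lambda-\theta-\tau_l}^{\Lambda+\theta-\tau_l}\Big[F\big(\zeta_l(s)+\sigma E\psi(u(s+s_l+\tau_l))\big)-F(\zeta_l(s))\Big]ds .
\]
The map $F$ is Lipschitz on the cube $\|y\|_\infty\le B$. The integrand is therefore bounded by $C\sigma$, and it is Lipschitz in $\tau_l$ with constant $C\sigma\max_I\|\dot u\|$. So $Y_l(\cdot,u)$ has Lipschitz constant at most $C\sigma(1+\max_I\|\dot u\|)$.

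The vector $Y_l(\tau_l,u)-Y_l(0,u)$ lies in $W_{\{k(l)\}}$. Expanding it in the basis of Lemma~\ref{lem:basis} and summing over $\mathcal L$ gives
\begin{equation}\label{eq:eta}
\sum_{l\in\mathcal L}\big(Z_l(\tau_l,u)-Z_l(0,u)\big)=\sum_{l\in\mathcal L}\big(\tau_l+\eta_l(\tau_{\mathcal L},u)\big)d_l .
\end{equation}
Here $\eta$ does not depend on $x_o$, $\eta(0,u)=0$, and $\eta(\cdot,u)$ has Lipschitz constant at most $C\sigma(1+\max_I\|\dot u\|)$.

\paragraph{Step 5: a record that determines the view.}
Along the masked solution put $u=w+\kappa\psi(x)$ on $I$, and define
\[
\Theta=x_o+\sum_{l\in\mathcal L}\big(\tau_l+\eta_l(\tau_{\mathcal L},u)\big)d_l,\qquad
\mathcal R(x_o)=\big(x_o+\gamma,\ u,\ (\tau_l)_{l\notin\mathcal L},\ \Theta\big).
\]
We claim that the view is a Borel function of the record $\mathcal R(x_o)$, and that this function does not depend on $x_o$.

On $[0,t_1]$ the function $\xi$ does not depend on $\tau$, and $\bar x=x+\gamma$ is the unique solution of
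\[
\dot{\bar x}=F(y),\qquad y=\chi_0Eg(t,\bar x)+\chi_1\big[\xi+\sigma E\psi(u)\big],\qquad \bar x(0)=x_o+\gamma .
\]
The record thus determines $y$ on $[0,t_1]$, as well as $x(t_1)-x_o$.

On $[t_1,t_2]$ we have $y=\xi+\sigma E\psi(u)$. The record determines $y_S$ on this interval, and it determines all of $y$ on $\Omega=[t_1,t_2]\setminus\bigcup_{l\in\mathcal L}I_l$. By \eqref{eq:eta} it also determines
\[
x(t_2)=\Theta+\big(x(t_1)-x_o\big)+\int_\Omega F(y)\,dt+\sum_{l\in\mathcal L}Z_l(0,u).
\]

On $[t_2,\infty)$ the function $\xi$ again does not depend on $\tau$, and
\[
\dot x=F(y),\qquad y=\chi_1\big[\xi+\sigma E\psi(u)\big]+\chi_2Eg(T-t,x).
\]
So $x(t_2)$ and $u$ determine $y$ on $[t_2,\infty)$.

Finally, let $j\in\mathcal C(U)$. The $j$-th coordinate of $d_l$ vanishes for $l\in\mathcal L$, so $x_{o,j}=\Theta_j$, and this yields $\gamma_j$. The function $F_j$ depends only on $y_S$, which yields $x_j(\cdot)$ and then $w_j=u_j-\kappa\psi(x_j)$. The switching times drawn by $j$ have indices outside $\mathcal L$. This proves the claim.

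\paragraph{Step 6: proof of statement 2.}
We compare $\mathcal R(x_o)$ with
\[
\mathcal R^0(x_o)=\Big(x_o+\gamma,\ w,\ (\tau_l)_{l\notin\mathcal L},\ x_o+\sum_{l\in\mathcal L}\tau_ld_l\Big),
\]
whose four entries are independent.

Condition on $(\gamma,\tau)$ and let $z=\kappa\psi(x)$. This process is adapted. Its value and derivative at $t_0$ are deterministic, since $\chi_1=0$ on $[0,t_0]$, and both have norm at most $C\kappa$. On $I$,
\[
y=\chi_0E\psi(x+\gamma)+\chi_1\big[\xi+\sigma E\psi(w+z)\big]+\chi_2E\psi(x),\qquad \|\dot x\|\le M(B).
\]
Since $\psi$, $\psi'$ and $\dot\xi$ are bounded, $\|\dot y\|\le C(1+\|\dot w\|)$. Therefore $\dot z_i=\kappa\psi'(x_i)F_i(y)$ is Lipschitz in time, and $\|\ddot z\|\le C\kappa(1+\|\dot w\|)$ almost everywhere. Lemma~\ref{lem:girsanov} gives $\TV(u,w)\le C\kappa$ for every value of $(\gamma,\tau)$. Hence
\[
\TV\big((\gamma,\tau,u),(\gamma,\tau,w)\big)\le C\kappa .
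\]
For fixed $x_o$ the record is a function of $(\gamma,\tau,u)$. We may thus replace $u$ by $w$ throughout the record at a cost of $C\kappa$ in total variation. After this replacement, condition on $\gamma$, $w$ and $(\tau_l)_{l\notin\mathcal L}$, and remove $\eta$ by Lemma~\ref{lem:near}. For all $x_o$ we obtain
\[
\TV\big(\mathcal R(x_o),\mathcal R^0(x_o)\big)\le\delta_1:=C\kappa+\Ex\,\varpi\Big(C\sigma\big(1+\max_I\|\dot w\|\big)\Big).
\]
Since $\varpi\le1$, dominated convergence shows that $\delta_1\to0$ as $\sigma,\kappa\to0$.

Now let $x_o'=x_o+v$ with $v\in W_U$ and $\|v\|\le r$. The first entries of $\mathcal R^0(x_o)$ and $\mathcal R^0(x_o')$ are within total variation $\sum_i|v_i|/\Gamma\le\sqrt n\,r/\Gamma$. By Lemma~\ref{lem:basis}, $v=\sum_{l\in\mathcal L}c_ld_l$ with $|c_l|\le\bar c$. The last entries are then the images of $\tau_{\mathcal L}$ and $\tau_{\mathcal L}+c$ under the same affine map, so \eqref{eq:laplace} applies. The two middle entries have the same law in both cases. For every Borel set $G$ it follows that
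\[
\Prob(\mathcal R(x_o)\in G)\le e^\epsilon\,\Prob(\mathcal R(x_o')\in G)+\frac\delta2+\frac{\sqrt n\,r}{\Gamma}+(1+e^\epsilon)\delta_1 .
\]
Choose $\Gamma$ large and $\sigma,\kappa$ small, so that the last two terms add up to at most $\delta/2$ for each of the finitely many $U\in\mathcal U$. The roles of $x_o$ and $x_o'$ are symmetric, so the records are $(\epsilon,\delta)$-close. By Step~5, so are the views. \qed

\subsection{Proof of Corollary~\ref{cor:individual}}

Agent $i$ uses no signal in $U$ exactly when $e_i\in W_U^\perp$. In that case \eqref{eq:leak} gives $x_{o,i}$, because $x^*$ is known from $f$. Otherwise choose $v\in W_U$ with $v_i=2\Delta$, take $r\ge\|v\|$, and put $x_o'=x_o+v$. Let $p$ and $p'$ be the probabilities of an error of at least $\Delta$ at $x_o$ and at $x_o'$. An estimate at distance less than $\Delta$ from $x_{o,i}$ is such an error at $x_o'$. Hence $1-p\le e^\epsilon p'+\delta$, and $\max\{p,p'\}\ge(1-\delta)/(1+e^\epsilon)$. \qed

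\subsection{Proof of Theorem~\ref{thm:time}}

Let $s>T\omega_U$. Choose a unit vector $\nu\in W_U$ with $T\sup_{d\in D_U}\nu^Td<s$, fix any $x_o$, and put $x_o'=x_o+s\nu$. Suppose that solutions $(x,y)$ from $x_o$ and $(x',y')$ from $x_o'$ have the same $y_S$. After time $T$ both solve \eqref{eq:model}, so observability gives $x(T)=x'(T)$. Then
\[
s=\nu^T(x_o'-x_o)=\int_0^T\nu^T\big(F(y)-F(y')\big)\,dt\le T\sup_{d\in D_U}\nu^Td<s,
\]
a contradiction. Lemma~\ref{lem:chain} gives $s\ge r(\ell-1)$. Now let $s\downarrow T\omega_U$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

The signals hidden from the coalition are the $\tilde y_i$ with $i\notin H$. The signal $\tilde y_i$ is used by agent $i$ and by no other agent. Hence $W_U=\spn\{e_i:i\notin H\}$ and $\mathcal C(U)=H$. Apply Theorem~\ref{thm:main} with $\mathcal U$ the family of all hidden sets. \qed

\subsection{Proof of Corollary~\ref{cor:cons}}

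Since the $\phi_{ij}$ are odd and symmetric in $i,j$, we have $\bfone^TF=0$ in both cases. Along \eqref{eq:cons},
\[
\frac{d}{dt}\frac{\|x\|^2}{2}=-\sum_{\{i,j\}}(x_i-x_j)\,\phi_{ij}(x_i-x_j),
\]
where the sum is over the edges. This is negative off $\spn(\bfone)$. By LaSalle's principle and conservation of $\bfone^Tx$, the limit is $(\bfone^Tx_o/n)\bfone$. So Assumption~\ref{ass:conv} holds.

In the edge case, varying $y_{ij}$ changes $F$ by multiples of $e_i-e_j$, not all of them zero. The hidden signals are those on edges with no endpoint in $H$. The corresponding vectors $e_i-e_j$ span the stated subspace. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

For the first part, apply Theorem~\ref{thm:main} to the family of all hidden sets, with a fixed $\omega$ and with $T=3m^2r\ell/\omega$. Put $K_1=3Km^2/\omega$, so that $KT=K_1r\ell$. If $x_o\in X_{KT}$, the segment from $x_o$ to $x(T)$ does not meet $\partial\mathcal B$. Hence $x(T)\in\mathcal B$ exactly when $x_o\in\mathcal B$, and after time $T$ the system is unmasked.

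The second part adapts the cut-and-paste argument from the theory of private computation \cite{Chor}. Normalize $\varphi$ so that $\nu=\nabla\varphi(p)$ is a unit vector, and choose $v_j\in W_{U_j}$ with $\nu^Tv_j=1$, $j=1,2$. By separation, $v_j$ vanishes outside $V_j$. For $s>0$ put
\[
p^1=p+s(v_1-2v_2),\qquad p^2=p+s(v_2-2v_1),\qquad p^3=p+s(v_1+v_2).
\]
Then $p^3$ agrees with $p^j$ on $V_j$, for $j=1,2$.

At all points within distance $s/2$ of the segment $[p^1,p^2]$ we have $\varphi\le-s/2+o(s)$. At all points within distance $s/2$ of $p^3$ we have $\varphi\ge3s/2-o(s)$. So there is $s_0>0$ such that, for $s\le s_0$, the segment lies in $\mathcal B\cap X_{s/2}$ and $p^3\in X_{s/2}\setminus\mathcal B$. Put $R_0=s_0/2$, let $R<R_0$, and take $s\in(2R,s_0]$.

Suppose that the same $y_S$ is produced by a solution $(x^1,y^1)$ from $p^1$ with realization $\pi^1$, and by a solution $(x^2,y^2)$ from $p^2$ with realization $\pi^2$. Both solutions converge to $x^*$, because the margin is $R$. Define
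\[
x_i=x_i^j,\quad \pi_i=\pi_i^j\quad\text{for } i\in V_j,\qquad\qquad y_k=y_k^j\quad\text{for }\iota(k)\in V_j .
\]
The output equations in \eqref{eq:masked} hold by locality. An agent $i\in V_j$ uses only signals in $S\cup U_j$, and on these $y$ coincides with $y^j$. Hence $\dot x_i=F_i(y^j)=F_i(y)$. Thus $(x,y)$ is the masked solution from $p^3$ for the realization $\pi$. It converges to $x^*$, although $p^3\in X_R\setminus\mathcal B$. This contradicts the margin.

No function $y_S$ is therefore produced from both $p^1$ and $p^2$. Since $p^1-p^2=3s(v_1-v_2)\in W_U$, Lemma~\ref{lem:chain} gives $3s\|v_1-v_2\|\ge r(\ell-1)$. Letting $s\downarrow2R$ proves the claim with $K_2=1/(6\|v_1-v_2\|)$. As $\ell>1$, the value $R=0$ is excluded. \qed

\end{document}
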